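# "Come back in a moment": The limits of short deferrals in many-server loss systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kagrecha and Nair studied a work conserving M/M/$K$/$K$ system in which a blocked job may be deferred once, by at most $\hat T$, with at most $\hat D$ jobs deferred at a time. We determine, to first order, the largest reduction in blocking probability that any policy can achieve in the Halfin–Whitt regime, for all $\hat D\ge1$ and all $\hat T\ge K^{-1+\varepsilon}$. The answer is an explicit integral, and state-independent policies attain it. It follows that blocking probability $o(K^{-1/2})$ is possible exactly when the load is at most one, $\hat D\gg\sqrt K$ and $\hat T\gg K^{-1/4}$.

We also compare specific policies when $K^{-1+\varepsilon}\le\hat T\ll K^{-1/4}$ and $\hat D\sim\delta(K\hat T)^{2/3}$ with $3\le\delta<\infty$. The evenly spaced policy of Kagrecha and Nair obtains less than half of the optimal reduction, however it is tuned. Independent uniform deferral times on $[0,\hat T]$ obtain 63% of it, and on $[0.99\hat T,\hat T]$ they obtain more than 99%. Deferring by exactly $\hat T$ obtains a vanishing fraction.

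## I. Introduction

A service facility that is full can turn a customer away, or it can name a time at which she should try again. The second option is acceptable only if that time is near. How near can it be and still be useful? How much could the best rule for choosing it gain? Does the operator need to consult its existing appointments at all?

Kagrecha and Nair [1] modelled this situation as an Erlang B system with deferrals. They proposed the Deterministically Spaced Rearrival Times (DSRT) policy, computed its blocking probability, and found numerically that it beats two state-independent policies. They asked for lower bounds over all policies, and for policies that improve on the $1/\sqrt K$ blocking probability of the Halfin–Whitt regime.

We prove a bound that holds for every policy, and show that it is asymptotically attained. It has a simple heuristic explanation. If $y$ jobs are pending, they return at average rate at least $y/\hat T$. Such a stream keeps the system full for a fraction of about $y/(K\hat T)$ of the time, so jobs are dropped at rate about $y^2/(K\hat T^2)$. This leak limits the useful number of pending jobs to order $(K\hat T)^{2/3}$, whereas a waiting room with the same patience holds about $K\hat T$.

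Two steps turn this into a proof. An entropy argument shows that no schedule of rearrivals leaks less. A renewal argument shows that independent random deferral times can leak this little, even though the overflow feeding them is very bursty. We also show that the burstiness is fatal when the deferral time is constant.

Section II gives the model and the main result. Section III bounds the performance of arbitrary policies and of DSRT. Section IV analyses state-independent policies, and Section V completes the proof of the main result.

*Related literature:* The closest work is [1], which bounds deferral systems from below by systems with abandonment. We know of no sharper published bound. Loss systems with slow, uncontrolled retrials are studied in the Halfin–Whitt regime in [2], [3], and immediate retrials at other servers in [4]. These models reduce to fixed point equations for Erlang-type formulas and involve no choice of return times. Integrals like the one in our result arise for queues with general abandonment [5], [6].

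The principle that regular input is best goes back at least to Hajek [7]. Lemma 2 is a transient estimate in that spirit, proved by the standard device of entropy production. That fixed retry delays preserve bursts is familiar in networking (see, e.g., [8]). Theorem 4 quantifies the effect in this model.

## II. Model and Preliminaries

### A. Model and main result

There are $K$ servers with independent exponential service times of mean one. Fresh jobs arrive as a Poisson process of rate $\lambda=K+\beta\sqrt K$, with $\beta\in\mathbb R$ fixed. The system starts empty.

Any job that finds an idle server is admitted. A fresh job that finds none is either dropped or, if fewer than $\hat D$ jobs are pending, given an irrevocable deferral time in $(0,\hat T]$. A returning job that finds no idle server is dropped. A policy may be randomized and may use the whole past, but it does not know future arrivals or residual service times. Both $\hat T$ and the integer $\hat D\ge1$ may depend on $K$.

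The blocking probability is $P_B=\liminf_{t\to\infty}\mathbb E[\text{drops in }[0,t]]/(\lambda t)$. Our proofs apply equally to the $\limsup$. Let $P_B^*$ be the infimum of $P_B$ over all policies. We single out two families.

- DSRT with spacing $x$ schedules a job $x$ after the last pending rearrival, or $x$ after the present if none is pending. It allows $\min(\hat D,\lfloor\hat T/x\rfloor)$ pending jobs.
- $\mathrm{UNIF}(\eta,T,D)$, with $0<\eta\le1$, defers whenever fewer than $D$ jobs are pending. Its deferral times are independent and uniform on $[(1-\eta)T,T]$, so it is state-independent in the sense of [1].

Let $B$ be the Erlang B blocking probability, $\rho=\lambda/K$ and $\gamma=B-1+1/\rho$. It is classical [9] that $\sqrt K B\to\alpha:=\Phi'(\beta)/\Phi(-\beta)$, where $\Phi$ is the standard normal distribution function. Hence $\sqrt K\gamma\to\alpha-\beta>0$. Define

$$\Psi(b)=\frac{\gamma Bb}{1+Bb},\qquad b^*=\int_0^{\hat D}\exp\Big(\frac{\beta y}{\sqrt K}-\frac{y^3}{3(K\hat T)^2}\Big)\,dy .$$

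The function $\Psi$ is increasing and $\Psi(b)/b$ is decreasing, so $b\sim b'$ implies $\Psi(b)\sim\Psi(b')$.

**Theorem 1.** *Suppose $\hat T\ge K^{-1+\varepsilon}$ for some fixed $\varepsilon>0$. Then, as $K\to\infty$,*

$$B-P_B^*\sim\Psi(b^*).$$

*The same holds if the infimum is restricted to the policies $\mathrm{UNIF}(\eta,T,D)$ with $T\le\hat T$ and $D\le\hat D$.*

**Corollary 1.** *For arbitrary sequences $\hat T$ and $\hat D$, we have $P_B^*=o(K^{-1/2})$ if and only if $\beta\le0$, $\hat D/\sqrt K\to\infty$ and $K^{1/4}\hat T\to\infty$.*

### B. Flow balance

In all proofs we multiply time by $K$, and write

$$n=K\hat T,\qquad \ell=n^{1/3},\qquad L=n^{2/3},\qquad h=n^{3/5}.$$

Let $I$ be the number of idle servers, $Y$ the number of pending jobs, and $Z=Y-I$. Fresh arrivals form a Poisson process $A$ of rate $\rho$. Potential service completions form a Poisson process $S$ of rate one, with independent marks uniform on $\{1,\dots,K\}$. A point of $S$ is a completion if its mark exceeds $I$, and is *void* otherwise.

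We write $\langle X\rangle$ for the long run time average of $\mathbb E X(t)$, and $\langle X;E\rangle=\langle X\mathbf 1_E\rangle$, $\langle E\rangle=\langle\mathbf 1_E\rangle$ for events $E$. Averages are taken along horizons that realize $P_B$, and along an ultrafilter if necessary so that they all exist.

Regard a dropped fresh job as raising $Z$ by one and lowering it again at once. Let $d_z$ be the rate of drops that take $Z$ from $z$ to $z-1$. It vanishes unless $1\le z\le\hat D+1$, and $\sum_zd_z=\rho P_B$. Put

$$q_z=\langle Z=z\rangle,\quad p=\sum_{z\ge1}q_z,\quad w_z=\frac{\langle\min(I,Y);Z=z\rangle}{K},\quad w=\sum_zw_z .$$

An admitted rearrival leaves $Z$ unchanged, and $I=Z^-+\min(I,Y)$. Equating the rates of upward and downward crossings gives

$$\rho q_{z-1}=(1-z^-/K)\,q_z-w_z+d_z,\qquad z>-K. \tag{1}$$

Summing, we get for $j\ge1$

$$q_j=q_0+(\rho-1)\sum_{z=0}^{j-1}q_z+\sum_{z=1}^j(w_z-d_z). \tag{2}$$

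**Lemma 1.** *Let $b_D=\sum_{j=1}^D\rho^j$. Every policy satisfies $B-P_B\le\Psi(b_{\hat D})$, and*

$$0\le q_0-B(1-p)\le w/\rho,\qquad B-P_B=\gamma p+O(w). \tag{3}$$

*Proof:* Define $\nu_z$ for $z\ge-K$ by $\nu_0=1$ and $\rho\nu_{z-1}=(1-z^-/K)\nu_z$. Put $B_j=\nu_j/\sum_{z\le j}\nu_z$. For $j\ge0$ this is the blocking probability with $j$ waiting places, and $B_0=B$. Since $\nu$ is log-concave, $B_j$ is nonincreasing. Equation (1) reads

$$\frac{q_z}{\nu_z}-\frac{q_{z-1}}{\nu_{z-1}}=\frac{w_z-d_z}{\rho\nu_{z-1}}, \tag{4}$$

and summation by parts gives

$$\sum_{z\le j}q_z=\frac{q_j}{B_j}+\sum_{-K<z\le j}\frac{d_z-w_z}{\rho B_{z-1}}.$$

Taking $j=0$ gives the first part of (3). Taking $j=\hat D+1$ gives $P_B\ge B_{\hat D}$.

Next, (2) with $j=\hat D+1$ gives $P_B=q_0+(1-1/\rho)p+O(w)$, and the second part of (3) follows. The waiting room obeys the same equations with $w=0$ and $p=b_{\hat D}q_0$. Hence $B-B_{\hat D}=\Psi(b_{\hat D})$. ∎

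### C. Fluctuations over short windows

Suppose $K^\varepsilon\le n=O(K^{3/4})$, so that $L=O(\sqrt K)$. A *window* is a time interval of length $O(n)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-C})$ for every $C$, uniformly in the position of the window.

All the counts below are bounded by the number of Poisson points in some window. Exceptional events therefore contribute $O(K^{-C})$ to expectations, and we omit these terms. By Fubini's theorem, an estimate that holds w.o.p. at each time may be integrated over a window.

We have $n|\rho-1|=O(\sqrt n)$ and $nh/K=o(h)$. By Poisson tail bounds, w.o.p. $A-S$ oscillates by at most $h$ on a window, and at most $h$ points of $S$ in it have marks at most $2h$. Thus, w.o.p. and under any policy:

- **(F1)** $I$ rises by at most $h$ within a window. Indeed, all fresh jobs are admitted while $I>0$.
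- **(F2)** $Y-Z^+=\min(I,Y)\le h$. Indeed, $Y(t)>0$ implies that $I$ vanished at some time in $[t-n,t]$.
- **(F3)** If $I(s)\le h$, then for later $s'$ in the window, $|Z(s')-Z(s)+\#\{\text{drops in }(s,s']\}|\le2h$. Indeed, the expression inside the bars is the increment of $A-S$ plus the number of void points, and $I\le2h$ throughout.

By (4), $q_z\le\nu_zq_0\le2q_0$ for $-h\le z\le0$ and large $K$. Together with (F2), this gives

$$\langle Y>0\rangle\le p+3hq_0,\qquad w\le\frac{\min(h,\hat D)}{K}\langle Y>0\rangle. \tag{5}$$

## III. Arbitrary Deferral Policies

Throughout Sections III and IV we work in the *short deferral regime*

$$K^\varepsilon\le n=O(K^{3/4}),\qquad(\rho-1)L\to\kappa\in\mathbb R,\qquad\hat D/L\to\delta\in(0,\infty]. \tag{S}$$

We first treat a fixed schedule of rearrivals, and then pass to adaptive policies.

### A. A fixed schedule

Let $\varrho=\min(\rho,1)$. Fix times $0\le t_1\le\dots\le t_N\le n$ and an integer $a\ge1$. Define a process $X$ on $\{0,1,\dots\}$ that moves up at rate one and, when positive, down at rate $\varrho$. At each $t_j$ it moves down by one if it is positive. If it is zero, we record a *miss*, and $X$ jumps to a uniform point of $\{0,\dots,a-1\}$. Equal times are handled one after another.

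To compare $X$ with the real system, condition on the history up to a time $t$ with $I(t)\le h$. Let $t+t_j$ be due times of jobs pending at $t$. Start $X$ at $I(t)$, and drive it by $S$ and by $A$ thinned to rate $\varrho$. Every transition preserves $I(t+\cdot)\le X$, because any additional rearrivals only lower $I$. So **every miss is a drop, whatever the policy does after time $t$.**

If $N>2h$, then w.o.p. $X$ reaches zero after using at most $2h$ of the times $t_j$. By the strong Markov property we may therefore assume $X(0)=0$, at the price of deleting at most $2h=o(L)$ initial times. We do so from now on.

Let $\pi$ be the law of $X$ at a given time, and put $\phi_x=\pi_x-\varrho\pi_{x+1}$ and $\phi_{-1}=0$. Between scheduled times,

$$\dot\pi_x=\phi_{x-1}-\phi_x,\qquad\dot\phi_x=\phi_{x-1}-(1+\varrho)\phi_x+\varrho\phi_{x+1}.$$

At a scheduled time, $\pi_x$ is replaced by $\pi'_x=\pi_{x+1}+(\pi_0/a)\mathbf 1\{x<a\}$. Both operations preserve $\phi\ge0$, which holds initially. Hence at all times

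$$\pi_x\ge\varrho\,\pi_{x+1}\quad\text{for all }x\ge0. \tag{6}$$

**Lemma 2.** *Fix $u>0$ and $\omega\in(0,1]$, and let $a=\lceil\log n\rceil$. If $N\ge uL$ and $t_N\le\omega n$, the expected number $\Lambda$ of misses is at least $(u^2/\omega-o(1))\ell$, uniformly over schedules.*

*Proof:* We may assume $\Lambda\le u^2\ell/\omega$. We follow the mean $\bar x$ and the entropy $H=-\sum_x\pi_x\log\pi_x$ over $[0,\omega n]$.

Between scheduled times the mean has derivative $v=\sum_x\phi_x\in[0,1]$. At a scheduled time it changes by $-1+\pi_0(a+1)/2$. With $V=\int_0^{\omega n}v\,dt$, this gives

$$0\le\bar x(\omega n)=V-N+(a+1)\Lambda/2\le2n.$$

Hence $V\ge(u-o(1))L$. Since the geometric law maximizes entropy for a given mean, also $H(\omega n)=O(\log n)$.

Between scheduled times $\pi$ is positive with Poisson-type tails, so $H$ can be differentiated term by term. Using $\phi_x\ge0$, the bound $\log s\ge1-1/s$, and Cauchy–Schwarz,

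$$\dot H=\sum_x\phi_x\log\frac{\pi_x}{\varrho\pi_{x+1}}+v\log\varrho\ \ge\ \sum_x\frac{\phi_x^2}{\pi_x}+v\log\varrho\ \ge\ v^2+v\log\varrho .$$

At a scheduled time, (6) gives $\pi'_x\le\theta\pi_0$ for $x<a$, where $\theta=\varrho^{-a}+1/a\to1$. The function $-s\log s$ has slope at least $-1-\log(\theta\pi_0)$ on $(0,\theta\pi_0]$. Therefore

$$H(\pi')-H(\pi)\ge\pi_0\big(-1-\log(\theta\pi_0)\big)+\pi_0\log\pi_0=-(1+\log\theta)\,\pi_0 .$$

The values of $\pi_0$ at the scheduled times sum to $\Lambda$, and the initial entropy is zero. Adding up the changes and using $\int v^2\ge V^2/(\omega n)$, we obtain

$$(1+o(1))\Lambda\ge\frac{V}{\omega n}\big(V-\omega n|\log\varrho|\big)-O(\log n).$$

The claim follows, since $n|\log\varrho|=O(\ell)=o(L)$ and $L^2/n=\ell$. ∎

### B. The limiting profile

We say that a sequence of policies has *yield* $J$ if

$$B-P_B=\Psi(JL)+o(\Psi(L)).$$

Since $BL=O(1)$, the yield is unique when it exists. Put $W=p+Lq_0$. By (3), $W\ge B$, so the omitted $O(K^{-C})$ terms remain negligible after division by $W$. Define

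$$c_K=\frac{Lq_0}{W},\qquad g_K(y)=\frac{Lq_{\lceil yL\rceil}}{W},\qquad\Delta_K(y)=\frac LW\sum_{z\le\lceil yL\rceil}d_z .$$

Let $Q_\omega(t)$ be the number of drops in $(t,t+\omega n]$.

**Lemma 3.** *Under (S), for any sequence of policies, $g_K$ is uniformly bounded, $\langle Y>0\rangle=O(W)$ and $\langle Q_1\rangle=O(\ell W)$. Every subsequence has a further subsequence along which $c_K\to c>0$, and $g_K\to g$ and $\Delta_K\to\Delta$ pointwise. With $G(y)=\int_0^yg$,*

$$g=c+\kappa G-\Delta, \tag{7}$$

*and the yield along this subsequence is $J=G(\delta)/c$.*

*Proof:* By (5), $\langle Y>0\rangle=O(W)$ and $w=O(hW/K)$. Thus $w$ is both $o(W/L)$ and $o(\gamma W)$.

Multiplying (2) by $L/W$ shows that $g_K+\Delta_K\le1+|\kappa|+o(1)$. In particular $\langle Q_1\rangle=n\sum_zd_z=O(\ell W)$. It also shows that

$$g_K(y)=c_K+\kappa\int_0^yg_K-\Delta_K(y)+o(1).$$

The theorems of Helly and Arzelà–Ascoli now give the subsequence and (7). Clearly $g=0$ beyond $\delta$.

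No mass escapes to infinity. Indeed, if $Z>uL$ then $Y>uL$ and, w.o.p., $I\le h$. Lemma 2 gives $\langle Q_1\rangle\ge(u^2-o(1))\ell\,\langle Z>uL\rangle$, so $\limsup\langle Z>uL\rangle/W=O(u^{-2})$. Hence $c+G(\infty)=1$. If $c$ were zero, (7) and Gronwall's inequality would force $G\equiv0$. So $c>0$, and $p/(Lq_0)\to J=G(\delta)/c$.

Finally, $w=o(q_0)$, so (3) gives $q_0\sim B/(1+BJL)$ and $B-P_B=\gamma Lq_0(J+o(1))$. This says that the yield is $J$. ∎

**Lemma 4.** *Let $\omega\in(0,1]$, and let $f\ge0$ be continuous and nondecreasing. Suppose that, for each $u>0$, whenever $Y\ge uL$ at least $(f(u)-o(1))\omega L$ pending jobs are due within time $\omega n$. Then the limits in Lemma 3 satisfy*

$$G(y)\le G^*(y):=c\int_0^y\exp\Big(\kappa u-\int_0^uf^2\Big)\,du .$$

*Proof:* Given a history with $Z(t)\ge uL$ and $I(t)\le h$, Lemma 2 shows that $Q_\omega(t)$ has conditional mean at least $(f(u)^2-o(1))\omega\ell$. Partitioning $(0,y]$ into short intervals gives

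$$\liminf\frac{\langle Q_\omega;\,0<Z\le yL\rangle}{\omega\ell W}\ge\int_0^yf^2g .$$

By (F3), the drops counted here occur w.o.p. at levels at most $yL+2h+1$. So the fraction on the left is at most $\Delta_K(y')+o(1)$ for any $y'>y$. Thus $\Delta(y+)\ge\int_0^yf^2g$.

By (7) and integration by parts, for almost every $y$,

$$G'(y)\le c+(\kappa-f(y)^2)\,G(y)+\int_0^yG\,d(f^2).$$

The function $G^*$ satisfies this with equality. Hence $E=(G-G^*)^+$ satisfies $E(0)=0$ and $E'(y)\le(|\kappa|+f(y)^2)\sup_{[0,y]}E$ almost everywhere. Gronwall's inequality gives $E\equiv0$. ∎

### C. The blocking probability

For $m>0$, put

$$J_m=\int_0^\delta\exp\Big(\kappa y-\frac{y^3}{3m^2}\Big)\,dy .$$

Under (S) we have $b^*\sim J_1L$.

**Theorem 2.** *Under (S), every subsequential yield of any sequence of policies is at most $J_1$. For DSRT with any sequence of spacings, it is at most*

$$\sup_{v>0}\int_0^{\min(v,\delta)}e^{(\kappa-v^2)y}\,dy\ <\ J_1 .$$

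*Proof:* All pending jobs are due within time $n$. So Lemma 4 applies with $\omega=1$ and $f(u)=u$, which gives the first claim.

For DSRT, let $x$ be the spacing in rescaled time, and pass to a subsequence with $\ell/x\to v\in[0,\infty]$. At most $n/x$ jobs are pending, so $g=0$ beyond $v$. In particular $J=0$ if $v=0$.

Otherwise, note that the $j$th pending job is due within time $jx$. So Lemma 4 applies with $f(u)=\min(u/\omega,v')$ for any finite $v'\le v$. For finite $v$, take $v'=v$ and let $\omega\to0$ to obtain the stated integral. For $v=\infty$, the same limit gives $J\le1/(v'^2-\kappa)$ for all large $v'$, so $J=0$.

Since $v^2y\ge y^3$ for $0\le y\le v$, the supremum is at most $\int_0^\delta e^{\kappa y-y^3}dy<J_1$. ∎

## IV. State-Independent Deferral Times

In this section we assume (S) with $\delta<\infty$, so that $Y\le\hat D=O(L)$. The policies considered here drop a fresh job only when $I=0$ and $Y=\hat D$, that is, when $Z=\hat D$.

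### A. Uniform deferral times

Consider $\mathrm{UNIF}(\eta,\hat T,\hat D)$ with $\eta$ fixed, and let $m=1-\eta/2$. Suppose the $j$th deferral is made at time $s_j$ and has length $U_j$, so that $\mathbb EU_j=mn$. Call the job *late* if $U_j>n-\sqrt n$.

The policy never consults $U_j$, so we may reveal it only when the job returns. In this filtration, rearrivals of jobs that are not late have intensity

$$r(t)=\sum_j\frac{\mathbf 1\{(1-\eta)n<t-s_j\le\min(U_j,\,n-\sqrt n)\}}{n-(t-s_j)} .$$

The next lemma says that Little's law holds at each instant.

**Lemma 5.** *For each fixed $\epsilon>0$, w.o.p. $|r(t)-Y(t)/(mn)|\le\epsilon/\ell$.*

*Proof:* **1) Averaging over the deferral times.** Let $\psi(s,U)\in[0,1]$ vanish for $s$ outside a window, and put $\bar\psi(s)=\mathbb E\psi(s,U_1)$. The variable $U_j$ is independent of $s_1,U_1,\dots,U_{j-1},s_j$. So for every real $\theta$, the sequence

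$$\exp\Big(\sum_{j\le i}\big[\theta\psi(s_j,U_j)-(e^\theta-1)\bar\psi(s_j)\big]\Big)$$

is a supermartingale in $i$. Taking $\theta=\pm n^{-1/20}$ shows that w.o.p.

$$\sum_j\psi(s_j,U_j)=(1+o(1))\sum_j\bar\psi(s_j)+O(n^{1/10}). \tag{8}$$

The same argument relates a counting process to the integral of its intensity.

Let $R(u)=\mathbb P(U_1>un)$ for $u\ge0$, and $R(u)=0$ for $u<0$. By (8), w.o.p.

$$\tilde Y(t):=\sum_jR\Big(\frac{t-s_j}{n}\Big)=Y(t)+o(L).$$

Since $R\ge1/2$ on $[0,1/2]$, a window contains $O(L)$ deferrals w.o.p. By (8), only $o(h)$ of them are late. Applying (8) to $\sqrt n$ times the summand of $r(t)$ gives, w.o.p.,

$$r(t)=\frac{\#\{j:(1-\eta)n<t-s_j\le n-\sqrt n\}}{\eta n}+o(1/\ell). \tag{9}$$

In particular $r(t)=O(1/\ell)$.

**2) W.o.p., $Y$ oscillates by $O(h)$ on a window.** Let $\sigma$ be the first time in the window at which $Y>0$. If there is none, there is nothing to prove. By (F1) and (F2), after $\sigma$ we have $-2h\le Z\le\hat D$, and (F3) applies. Hence there are $O(L)$ drops after $\sigma$.

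A fresh job that finds the system full is either deferred or dropped, so there are $O(L)$ such jobs after $\sigma$. They have intensity $\rho\mathbf 1\{I=0\}$, so the time spent with $I=0$ is $O(L)$. The intensity $r\mathbf 1\{I=0\}$ therefore integrates to $O(\ell)$. Including the late jobs, at most $h$ returning jobs are dropped.

All other drops occur when $Z$ is at its maximum $\hat D$. For $\sigma\le s<s'$, (F3) gives $Z(s')\le Z(s)+O(h)$. It also gives $Z(s')\ge Z(s)-O(h)$: start from the last fresh drop in $(s,s']$, or from $s$ if there is none. By (F2), $Y$ also oscillates by $O(h)$.

**3) Deconvolution.** Let $\mathcal U$ be the renewal measure of the law of $U_1/n$, including its atom at zero. Then $\mathcal U*R=\mathbf 1_{[0,\infty)}$. For a $C^1$ function $\chi$ supported in $[-1,2]$, put $\xi=\chi'*\mathcal U$, so that $\xi*R=\chi$.

The key renewal theorem [10] states that, for a non-lattice law of mean $m$, $(F*\mathcal U)(u)\to m^{-1}\int F$ as $u\to\infty$ for every continuous $F$ of compact support. Hence $\xi(u)\to0$.

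Let $\xi_M=\xi\mathbf 1_{[-1,M]}$ with $M>2$. Then $\xi_M*R-\chi$ is supported in $[M,M+1]$ and bounded by $\epsilon_M=\sup_{u\ge M-1}|\xi(u)|$. In particular $m\int\xi_M=\int\chi+O(\epsilon_M)$. By steps 1 and 2, w.o.p.

$$\sum_j\chi\Big(\frac{t-s_j}n\Big)=\int\xi_M(u)\tilde Y(t-nu)\,du+O(\epsilon_ML)=\frac{Y(t)}m\int\chi+O(\epsilon_ML)+o(L).$$

The constants in $O(\cdot)$ do not depend on $M$, and $\epsilon_M\to0$. To finish, bound the indicator in (9) above and below by functions $\chi$ whose integrals are close to $\eta$, and take $M$ large. ∎

**Theorem 3.** *Under (S) with $\delta<\infty$, and for fixed $\eta\in(0,1]$, the policy $\mathrm{UNIF}(\eta,\hat T,\hat D)$ has yield $J_{1-\eta/2}$.*

*Proof:* By Little's law, jobs are deferred at rate $\langle Y\rangle/(mn)=O(W/\ell)$. Late jobs therefore have rate $O(W/(\ell\sqrt n))=o(W/L)$. Up to errors whose total over $z$ is of that size, for $1\le z<\hat D$,

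$$d_z=\langle r;\,I=0,\,Y=z\rangle,\qquad\rho\,\langle I=0,\,Y=z\rangle=\langle r;\,Y=z+1\rangle .$$

The second identity equates the crossings of $Y$ between $z$ and $z+1$.

Apply Lemma 5 in both identities, substitute the second in the first, and sum over $z$. The total error is $O(\epsilon W/L)$, because $\sum_{z<\hat D}\langle I=0,Y=z\rangle=O(W/\ell)$ and $\langle Y>0\rangle=O(W)$. Since $L^3=n^2$, for $y<\delta$ we obtain

$$\Delta_K(y)=\frac1W\Big\langle\Big(\frac{Y}{mL}\Big)^2;\ Y\le\lceil yL\rceil+1\Big\rangle+o(1).$$

By (F2) and the boundedness of $g_K$, we may replace $Y$ by $Z^+$ here. So every limit in Lemma 3 satisfies $\Delta(y)=\int_0^y(u/m)^2g(u)\,du$. Then (7) gives $g(y)=c\exp(\kappa y-y^3/(3m^2))$ on $(0,\delta)$. ∎

### B. Constant deferral times

The yield in Theorem 3 tends to the upper bound $J_1$ as $\eta\to0$. At $\eta=0$ it collapses.

**Theorem 4.** *Under (S) with $\delta<\infty$, the policy that defers by exactly $\hat T$ whenever fewer than $\hat D$ jobs are pending has yield zero.*

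*Proof:* Work along a subsequence from Lemma 3. Fix $0<u<y<\delta$ and an integer $M\ge1$. We show that $G(y)-G(u)=O(1/M)$, which suffices. The constants $c_i>0$ and those in $O(\cdot)$ do not depend on $M$.

**1) The schedule is bursty.** By the central limit theorem and the zero–one law, a difference of independent unit rate Poisson processes, evaluated at time $k^2$ and divided by $k$, has infinite $\limsup$. Since $\rho\to1$, there is a $k_0$ such that, for large $K$, with probability at least $1-1/M$,

$$A(0,k^2]-S(0,k^2]\ge2Mk\quad\text{for some integer }1\le k\le k_0 .$$

Call a deferred job *good* if this holds for the increments following its first arrival. At least $2Mk$ fresh jobs then find the system full within time $k^2$. By the strong Markov property, the average number of pending jobs that are not good is at most $\langle Y\rangle/M=O(LW/M)$.

Let $E_t$ be the event that $uL\le Z(t)\le yL$, that at most $uL/4$ pending jobs are not good, and that no fresh job was dropped in $(t-n,t]$. By (F3), such a fresh drop is compatible with $Z(t)\le yL$ only if at least $(\delta-y)L/2$ drops follow it by time $t$. Since $\langle Q_1\rangle=O(\ell W)$, Markov's inequality gives

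$$\langle E\rangle\ge W\big(G(y)-G(u)-O(1/M)-o(1)\big). \tag{10}$$

Let $t+t_1<t+t_2<\cdots$ be the due times at time $t$. They are the arrival times of the pending jobs, shifted by $n$. W.o.p. only $o(L)$ jobs arrived in the last $k_0^2$ time units. So on $E_t$, at least $uL/2$ indices $i$ satisfy $t_{i+2Mk}-t_i\le k^2$ for some $k\le k_0$. Cover these indices greedily, from the left, by disjoint blocks $\{i,\dots,i+2Mk\}$.

Call $j$ *crowded* if $t_j-t_{j-Mk}\le k^2$ for some $1\le k\le k_0$. More than half of each block is crowded. Thus on $E_t$, w.o.p., at least $uL/4$ indices are crowded and $I(t)\le h$. These last two properties are determined by the history at time $t$.

**2) A bursty schedule causes many drops.** Condition on a history with these two properties, and use the process $X$ of Section III-A with $a=1$. After the initial deletion, at least $uL/5$ crowded indices remain. Let $X_j$ be the value of $X$ just before $t_j$.

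On $[0,n]$ we have $\mathbb EX=O(\sqrt n)$, since $X$ is bounded by the oscillation of the driving walk. Between scheduled times, $\mathbb EX^2$ therefore grows at rate at most $2+2(1-\varrho)\mathbb EX\le3$. At $t_j$, $X^2$ falls by at least $X_j$. Hence $\sum_j\mathbb EX_j\le3n$, and at least $uL/10$ crowded indices satisfy $\mathbb EX_j\le30\ell/u$.

Take such a $j$, with its $k$, and let $i=j-Mk$. Then $\mathbb EX_i\le\mathbb EX_j+Mk+k^2\le31\ell/u$, so $\mathbb P(X_i\le62\ell/u)\ge1/2$. By (6), for large $K$ we have $\pi_x\ge\pi_{x'}/2$ whenever $x\le x'\le62\ell/u$. It follows that

$$\mathbb P(X_i<Mk)\ge c_1Mk/\ell .$$

Independently of $X_i$, the driving walk oscillates by at most $9k$ on $[t_i,t_j]$ with probability at least $1/2$, by Kolmogorov's inequality. Suppose both events occur. Between $X_i$ and $X_j$, the process either visits zero or takes $Mk$ scheduled steps down. In either case $X_j\le9k$. Using (6) again,

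$$\mathbb P(X_j=0)\ge\frac{\mathbb P(X_j\le9k)}{20k}\ge\frac{c_2M}{\ell}.$$

Summing over $j$, the expected number of misses is at least $c_3M\ell$. Hence $c_3M\ell\langle E\rangle\le\langle Q_1\rangle=O(\ell W)$, and (10) completes the proof. ∎

### C. Case study

Let $K^{-1+\varepsilon}\le\hat T=o(K^{-1/4})$ and $\hat D\sim\delta(K\hat T)^{2/3}$, with $3\le\delta<\infty$. Then $\kappa=0$ and $BL\to0$, so a policy of yield $J$ has

$$B-P_B=\big(\alpha(\alpha-\beta)J+o(1)\big)\,\hat T^{2/3}K^{-1/3}.$$

For $m\le1$, the integral $J_m$ equals $(3m^2)^{1/3}\Gamma(4/3)$ to within $2\cdot10^{-5}$. The DSRT bound is $\max_v(1-e^{-v^3})/v^2\approx0.6392$, attained where $e^{v^3}=1+\frac32v^3$. Theorems 2–4 give the following values.

| Policy | Yield | Fraction of the optimal reduction |
|---|---|---|
| Deferral time exactly $\hat T$ | $0$ | $0$ |
| DSRT, any spacing | $<0.640$ | $<0.497$ |
| Uniform on $[0,\hat T]$ | $0.811$ | $0.630$ |
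| Uniform on $[0.99\hat T,\hat T]$ | $1.284$ | $0.997$ |
| Optimum | $1.288$ | $1$ |

The first and third rows are the two baselines of [1]. In this regime the uniform baseline beats the best DSRT policy. This is consistent with the experiments comparing these policies in [1], which take $\hat D\le2$ and $\hat T=10$ and do not tune the horizon of the baselines.

## V. The Optimal Blocking Probability

*Proof of Theorem 1:* We may assume $\varepsilon\le1/2$. It suffices to argue along subsequences on which $L/\sqrt K$, $\hat D/L$ and $\hat D/\sqrt K$ converge in $[0,\infty]$, and on which $\hat D\ge K^{\varepsilon/10}$ holds always or never.

**Case 1: $L=O(\min(\hat D,\sqrt K))$.** Here (S) holds. Theorem 2, applied to nearly optimal policies, gives $B-P_B^*\le(1+o(1))\Psi(b^*)$. By Theorem 3, the yield of $\mathrm{UNIF}(\eta,\hat T,\min(\hat D,\lfloor CL\rfloor))$ tends to $J_1$ as $\eta\to0$ and $C\to\infty$.

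**Case 2: $L/\min(\hat D,\sqrt K)\to\infty$.** If $\hat D=O(\sqrt K)$, the cubic term in $b^*$ is $o(1)$, and $b^*\sim b_{\hat D}$. Otherwise $b^*/\sqrt K$ and $b_{\hat D}/\sqrt K$ both tend to $\int_0^\infty e^{\beta y}dy\in(0,\infty]$. Either way $\Psi(b^*)\sim\Psi(b_{\hat D})$, and Lemma 1 gives the upper bound on $B-P_B^*$. It remains to attain this bound.

Suppose $\hat D\ge K^{\varepsilon/10}$. Fix $C\ge1$, let $D=\min(\hat D,\lfloor C\sqrt K\rfloor)$, and choose $T$ with $(KT)^{2/3}=CD$. Then $T\le\hat T$ for large $K$, and $(T,D)$ satisfies (S) with $\delta=1/C$ and a smaller $\varepsilon$. By Theorem 3, $\mathrm{UNIF}(1,T,D)$ has

$$B-P_B\ge\big(e^{-4/(3C^3)}-o(1)\big)\Psi(b_D).$$

Letting $C\to\infty$ gives the claim.

Suppose instead $\hat D<K^{\varepsilon/10}$. Use $\mathrm{UNIF}(1,T,\hat D)$ with $KT=K^\varepsilon$, and let $n$ and $h$ now refer to this $T$. Put $\bar q=\max_{0\le z\le\hat D}q_z$, which is at least $B/(\hat D+1)$ by (3).

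We have $r\le\hat D/\sqrt n$ and $\langle I=0\rangle\le(\hat D+1)\bar q$, and a fraction $1/\sqrt n$ of deferred jobs are late. Hence

$$\sum_{z\le\hat D}d_z=O(\hat D^2\bar q/\sqrt n)=o(\bar q).$$

By (5), $w=O(\hat Dh\bar q/K)$, which is both $o(\bar q)$ and $o(\gamma\hat D\bar q)$. So (2) gives $q_z\sim q_0$ uniformly for $0\le z\le\hat D$. Then (3) gives $q_0\sim B$ and $B-P_B\sim\gamma B\hat D\sim\Psi(b^*)$. ∎

*Proof of Corollary 1:* Since $P_B^*$ is nonincreasing in $\hat T$, it suffices to consider $\hat T\ge K^{-1/2}$. Pass to a subsequence with $\hat D/\sqrt K\to d$ and $K^{1/4}\hat T\to\tau$, both in $[0,\infty]$. Theorem 1 gives

$$\sqrt K\,P_B^*\to\frac{\alpha(1+\beta s)}{1+\alpha s},\qquad s=\int_0^d\exp\Big(\beta y-\frac{y^3}{3\tau^2}\Big)\,dy .$$

Here $s=0$ if $\tau=0$, and the limit is read as $\beta$ if $s=\infty$. The limit is positive if $\beta>0$. If $\beta\le0$, it vanishes exactly when $s=\int_0^\infty e^{\beta y}dy$, that is, when $d=\tau=\infty$. ∎

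## VI. Concluding Remarks

Under the assumptions of Theorem 1, choosing deferral times from the state of the system brings no first order advantage over choosing them independently at random. Three questions remain outside our results. First, when $P_B^*=o(K^{-1/2})$, Theorem 1 does not give its order. Second, for DSRT and for constant deferral times we have only bounded the reduction in blocking from above. Third, our converse uses the deterministic bound on deferral times, and does not cover the relaxed model of [1] in which they are bounded only in expectation.
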